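# With Nonlinear Gates, a Worst-Case Encoder Erasure Costs $\log_2(256/27)$ Bits at High Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hachem, Wang, Fragouli and Diggavi modeled a faulty linear encoder by erasing edges of its factor graph. We ask how much redundancy a binary encoder of length $n$ needs to survive $\delta n$ worst-case edge erasures with zero error. Linear encoders turn out to be asymptotically no better than linear codes that correct $\delta n$ bit flips. The answer changes if each output gate may compute, without internal faults, any Boolean function of the message bits that reach it. The optimal asymptotic rate is then $1-\delta\log_2(256/27)+O(\delta^2)$ as $\delta\to0$. An erasure thus costs about $3.245$ bits, whereas a bit flip costs at least $\log_2(1/\delta)$. The optimal rate is positive exactly when $\delta<1/4$, and it is $(1+o(1))(1-4\delta)$ as $\delta\uparrow1/4$. Every rate below $1-4\delta$ is achievable in polynomial time. The encoder that attains the sharp constant is not explicit.

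## I. Introduction

A fault inside an encoder can always be treated as an error in the channel. If each fault disturbs at most one output bit, then a code that corrects $\eta$ bit flips also survives $\eta$ faults. But the designer of an encoder has some control over which outputs a fault can disturb. How much is that control worth?

The question comes from Hachem, Wang, Fragouli and Diggavi [1], who erase edges in the factor graph of a generator matrix. They observed that some codeword bits, their *hard zeros*, cannot be changed by any erasure. They expressed the number of erasures that a given matrix tolerates through a distance that favors these bits, and they left open the design of codes that exploit it.

Other work on faulty encoding concerns multilayer circuits with embedded decoders [2], or distributed encoders in which a few sources are dishonest [3]. Nonlinear operations are known to help against restricted adversaries in networks [4], [5]. On the other hand, restricting channel errors to one direction does not raise the asymptotic rate [6], [7]. We know of no earlier binary encoder for worst-case edge erasures whose asymptotic rate exceeds that of classical codes.

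We make two contributions. First, we show that hard zeros give linear encoders no asymptotic gain. Second, we keep the single layer of gates and the erasure model of [1], but allow gates other than parities. Hard outputs then become very valuable: the rate exceeds that of every classical code for each $\delta\in(0,1/4)$. We prove upper and lower bounds on the optimal rate that agree to first order at both ends of this interval. They do not coincide in its interior.

Section II gives the model and Section III the results. Sections IV and V outline the converses and the constructions, and Section VI treats other faults. Complete proofs are in Appendices A and B, with two supporting lemmas proved in Appendix C.

## II. Problem Formulation

Logarithms are to base 2, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. We write $|x|$ for Hamming weight, $e_i$ for the $i$th unit vector, and $d_J(x,y)$ for Hamming distance on the coordinates in $J$.

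### A. Error Model

An *encoder* is a map $f=(f_1,\dots,f_n):\{0,1\}^k\to\{0,1\}^n$. Gate $j$ reads message bit $i$ over the edge $(i,j)$. An erased edge delivers $0$, and the gate is not told of the erasure. For an erasure matrix $E\in\{0,1\}^{k\times n}$, the decoder receives
$$r_j=f_j\big(m_1(1-E_{1j}),\dots,m_k(1-E_{kj})\big),\qquad j\in[n].$$

**Definition II.1 (Tolerance).** Let $B(m)$ be the set of words $r$ that can be received when the message is $m$ and $E$ has at most $\eta$ ones. The encoder *tolerates $\eta$ erasures* if the $2^k$ sets $B(m)$ are pairwise disjoint.

For a linear encoder $f(m)=mG$, this is perfect decoding in the sense of [1]. Let $k^*(n,\eta)$ be the largest $k$ for which some encoder tolerates $\eta$ erasures, and put
$$C(\delta)=\limsup_{n\to\infty}\frac{k^*(n,\lfloor\delta n\rfloor)}{n}.$$

### B. Soft and Hard Outputs

**Definition II.2 (Soft Output).** Output $j$ is *soft* at $m$ if $f_j(m-e_i)\ne f_j(m)$ for some $i$ with $m_i=1$. Otherwise it is *hard* at $m$. The set of soft outputs is $S(m)$.

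For linear encoders, the hard outputs are exactly the hard zeros of [1]. Different gates use different edges, so any $\eta$ or fewer soft outputs can be flipped while all other outputs stay unchanged.

## III. Main Results

### A. Main Result: Linear Encoders

Let $d(n,k)$ be the largest minimum distance of a binary linear $[n,k]$ code. Let $\eta_{\rm lin}(n,k)$ be the largest number of erasures tolerated by a binary $k\times n$ generator matrix.

**Theorem III.1.** For integers $1\le t<k\le n$,
$$\left\lfloor\frac{d(n,k)-1}{2}\right\rfloor\le\eta_{\rm lin}(n,k)<\frac{d(n,k-t)+n/t}{2}.$$

With $t=\lceil\sqrt n\rceil$, optimizing the distance of [1] over all matrices is the classical problem for linear codes, up to $O(\sqrt n)$ in dimension and distance. In particular, the Elias bound [8] limits the asymptotic rate of linear encoders to
$$1-h(\omega),\qquad \omega=\tfrac12\big(1-\sqrt{1-4\delta}\big).\tag{1}$$

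### B. Main Result: General Encoders

**Theorem III.2.** For $\delta\ge1/4$ we have $C(\delta)=0$. For $0<\delta<1/4$,
$$C(\delta)\le 1-4\delta\,h\!\left(\frac1{2+2\sqrt{1-4\delta}}\right),\tag{2}$$
$$C(\delta)\le 1-4\delta+h\!\left(\tfrac12-\sqrt{2\delta(1-2\delta)}\right).\tag{3}$$

**Theorem III.3.**

(a) For $0<\delta<1/4$ we have $C(\delta)\ge1-4\delta$. Every fixed rate below $1-4\delta$ is achievable with polynomial-time encoding and decoding.

(b) For $0<\delta<1/8$,
$$C(\delta)\ge1-\delta\log\left[\frac{256}{27}(1+4\delta)^3(1-4\delta)\right].\tag{4}$$

Since $4h(1/4)=\log(256/27)$, expanding these bounds gives the following.

**Corollary III.1.** We have $C(\delta)>0$ exactly when $\delta<1/4$. Moreover,
$$C(\delta)=1-\delta\log\frac{256}{27}+O(\delta^2)\qquad(\delta\downarrow0),$$
$$C\Big(\frac{1-x}{4}\Big)=x+O\Big(x^2\log\frac1x\Big)\qquad(x\downarrow0).$$

### C. Discussion: Comparing the Two Classes

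We have $h(\omega)>4\omega(1-\omega)=4\delta$ for $0<\omega<1/2$. Hence even the efficient encoders of Theorem III.3(a) exceed (1) for every $\delta\in(0,1/4)$. They outperform all linear encoders, and all codes, linear or not, that correct $\delta n$ bit flips. Table I gives some values.

**Table I.** Bounds on the rate, rounded outward.

| $\delta$ | 0.01 | 0.05 | 0.10 | 0.20 |
|---|---|---|---|---|
| Linear encoders, upper bound (1) | 0.919 | 0.702 | 0.492 | 0.150 |
| General encoders, achievable | 0.966 | 0.814 | 0.603 | 0.200 |
| General encoders, upper bound | 0.968 | 0.834 | 0.657 | 0.257 |

The constant has a simple meaning. Every message of large weight must have at least about $4\eta$ soft outputs. Any $\eta$ of them can be flipped, which produces $\binom{4\eta}{\eta}\approx(256/27)^\eta$ received words. At high rate, this is the only first-order loss.

## IV. Converse Bounds

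### A. Unavoidable Soft Outputs

Throughout this subsection, $f$ tolerates $\eta$ erasures. For $y\in\{0,1\}^n$, let $\Delta_y(m)$ be the set of coordinates where $f(m)$ and $y$ differ.

**Lemma IV.1.** Let $m\ne m'$, $\Delta=\Delta_y(m)$ and $\Delta'=\Delta_y(m')$. If $\Delta\subseteq S(m)$ and $\Delta'\subseteq S(m')$, then
$$|\Delta\triangle\Delta'|+\big||\Delta|-|\Delta'|\big|\ge2\eta+2.$$

**Lemma IV.2.** Let $L\ge2$ be an integer. Every message $x$ with $|x|\ge L^2$ satisfies
$$|S(x)|\ge\frac{4(\eta+1)}{1+4/L}.$$

### B. Proofs of Theorems III.1 and III.2 (sketch)

For a linear encoder, we fix $t$ message bits to $1$, so that every output depending on them is soft. A greedy choice ensures that each remaining bit affects few other outputs. We can then divide the cost of a confusion almost equally between two messages.

For a general encoder, the codewords of the messages $x-e_i$ differ only inside $S(x)$. A Plotkin argument on this small code gives Lemma IV.2. Averaging over $y$, as in the Elias–Bassalygo bound [6], then gives Theorem III.2. Appendix A has the details.

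## V. Constructions

### A. Stable Maps

The constructions need outputs that are difficult to flip but carry almost a full bit each. Put
$$T=n^{1/16},\qquad\theta=64/\log n.$$
Call a Boolean function *stable at $m$* if it is constant on the Hamming ball of radius $T$ about $m$.

**Lemma V.1.** Fix $\varepsilon>0$. For all large $n$ and all $k\le n$, there is a map $g:\{0,1\}^k\to\{0,1\}^{2n}$ with the following properties.

1. At every message, at most $\theta n$ coordinates of $g$ are unstable.
2. If $J\subseteq[2n]$ and $|J|\ge k+\varepsilon n$, then each value of $g(m)|_J$ is taken by at most $\lceil7/\varepsilon\rceil(n+1)^{\sqrt n}$ messages.

The map is a randomly shifted, quantized projection, of the kind used in locality-sensitive hashing [10] and universal quantization [11]. Zero-error decoding requires both properties to hold at every message.

### B. Proof of Theorem III.3 (sketch)

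For part (a), most outputs come from a stable map and determine nearly all of the message. The remaining information goes into a *window* of about $4\eta$ outputs, where a low-rate classical code protects it.

For part (b), the position of the window also carries information. It is selected by a *label* made of further coordinates of $g$, so it moves very little when a few message bits change. At high rate, this recovers $1-h(1/4)$ bits per window position. The situation resembles coding for localized errors [12], except that here the encoder chooses the vulnerable positions.

Each message is left with a bounded list of possible conflicts. We cannot expurgate, because all $2^k$ messages must be encoded. Instead, each message selects a vertex of a fixed tournament that beats every vertex appearing in its list. Two confusable messages would then have to beat each other. Appendix B has the details.

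## VI. Further Error Models

### A. Faults in Both Directions

Suppose that a faulty edge may also turn a $0$ into a $1$. Theorems III.2 and III.3 hold unchanged. The converse applies because the adversary is stronger. The constructions use only that the inputs seen by the gates have total Hamming distance at most $\eta$ from the message.

For linear encoders, [1] asks about worst-case insertions of edges together with erasures. For $k\ge2$, a matrix tolerates $\eta$ such faults exactly when $|uG|>2\eta$ for all $u\neq0$. Indeed, one fault changes at most one output, and it can flip any chosen output of a nonzero message. Every $u\ne0$ is the difference of two nonzero messages.

### B. Remaining Questions

We have not determined $C(\delta)$ exactly for any $\delta\in(0,1/4)$. We also do not know whether efficient encoders attain the constant $\log(256/27)$. Finally, our constructions fix $\delta$ before letting $n$ grow, so they do not settle the optimal redundancy when, for example, $\eta=\sqrt n$.

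## Appendix A. Detailed Analysis of the Converse Bounds

### A. Proof of Theorem III.1

The lower bound holds because each erasure changes at most one output.

For the upper bound, let $G$ tolerate $\eta$ erasures. Pick $t$ rows one at a time, and call a column *covered* if it has a $1$ in a picked row. At each step, pick a row that covers the most new columns. Afterwards, every other row has at most $n/t$ ones in uncovered columns. Otherwise each of the $t$ steps would have covered more than $n/t$ new columns.

Some $u\ne0$ supported on the other $k-t$ rows satisfies $d:=|uG|\le d(n,k-t)$. Consider a message $m$ that equals $1$ on the picked rows. Among the uncovered columns in the support of $uG$, let $a(m)$ count those where $mG$ is $1$. Then $a(m+u)$ counts the others.

The difference $a(m)-a(m+u)$ changes sign when $m$ is replaced by $m+u$. It changes by at most $2n/t$ when one bit of $m$ in the support of $u$ is flipped. Walking from $m$ to $m+u$, we therefore find a message, again called $m$, with
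$$|a(m)-a(m+u)|\le n/t.$$

An output equal to $1$ is soft, and a covered output is soft at both $m$ and $m+u$. In each uncovered column where the two codewords differ, flip the one that equals $1$. Share the covered columns where they differ so as to balance the two totals. Both messages now give the same word, and each uses at most
$$\max\{a(m),\,a(m+u),\,\lceil d/2\rceil\}\le\frac{d+n/t}{2}$$
erasures. This number must exceed $\eta$. ∎

### B. Proof of Lemma IV.1

The left side equals $2\max\{|\Delta\setminus\Delta'|,|\Delta'\setminus\Delta|\}$. Suppose both sets have size at most $\eta$. Flip $\Delta\setminus\Delta'$ in $f(m)$ and $\Delta'\setminus\Delta$ in $f(m')$. Both results differ from $y$ exactly on $\Delta\cap\Delta'$, so $B(m)$ meets $B(m')$, a contradiction. ∎

### C. Proof of Lemma IV.2

Put $N=|S(x)|$, and let $u_i=x-e_i$ for each $i$ with $x_i=1$. If output $j$ is hard at both $u_i$ and $u_{i'}$, with $i\ne i'$, then
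$$f_j(u_i)=f_j(x-e_i-e_{i'})=f_j(u_{i'}).$$
We may therefore define $y_j=f_j(u_i)$ if $j$ is hard at some $u_i$, and $y_j=f_j(x)$ otherwise.

By construction, $\Delta_i:=\Delta_y(u_i)$ is contained in $S(u_i)$. If $j$ is hard at $x$, then $f_j(u_i)=f_j(x)=y_j$ for all $i$. Hence also $\Delta_i\subseteq S(x)$.

We now group by weight, as in the Plotkin bound for the Z-channel [7]. Divide $[0,N]$ into $L$ intervals of equal length. There are at least $L^2$ indices $i$, so for some $L$ of them the sizes $|\Delta_i|$ differ by at most $N/L$. Each element of $S(x)$ lies in $\Delta_i\triangle\Delta_{i'}$ for at most $L^2/4$ of the $\binom L2$ pairs of these indices. Thus some pair satisfies
$$|\Delta_i\triangle\Delta_{i'}|\le\frac{NL}{2(L-1)}\le\frac N2+\frac NL.$$
Lemma IV.1 gives $2\eta+2\le N/2+2N/L$, as claimed. ∎

### D. Proof of Theorem III.2

Let $\eta=\lfloor\delta n\rfloor$. It suffices to consider sequences of encoders with $k\to\infty$. At least $2^{k-1}$ messages have weight at least $k/2$. Apply Lemma IV.2 with $L=\lfloor\sqrt{k/2}\rfloor$. Each of these messages has at least $N$ soft outputs, where $N=(4\delta+o(1))n$. This is impossible for $\delta>1/4$, so assume $\delta\le1/4$.

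Let $M(n,d,w)$ be the largest size of a binary code of length $n$, constant weight $w$ and minimum distance at least $d$. Count the pairs $(m,y)$ with $\Delta_y(m)\subseteq S(m)$ and $|\Delta_y(m)|=w$. For fixed $y$, Lemma IV.1 shows that these sets have pairwise distance at least $2\eta+2$. Therefore, for every $w$,
$$2^{k-1}\binom Nw\le2^nM(n,2\eta+2,w).\tag{5}$$

The Johnson bound [8] states that
$$M(n,2\eta+2,w)\le\frac{(\eta+1)n}{(\eta+1)n-w(n-w)}$$
whenever the denominator is positive. Take $w=\lfloor\omega n\rfloor$, with $\omega$ as in (1). Then $w(n-w)\le\delta n^2<(\eta+1)n$, so the denominator is a positive integer and the bound is at most $(\eta+1)n$. Since
$$\frac wN\to\frac{\omega}{4\delta}=\frac1{2+2\sqrt{1-4\delta}},$$
inequality (5) gives (2). At $\delta=1/4$ it gives $C(1/4)=0$.

Next take $w=\lfloor N/2\rfloor$, so that $\binom Nw=2^{(4\delta+o(1))n}$. By [9], binary codes of relative distance $x\le1/2$ have asymptotic rate at most $h(1/2-\sqrt{x(1-x)})$. Using this in (5) with $x=2\delta$ gives (3). ∎

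## Appendix B. Detailed Analysis of the Constructions

### A. Proof of Theorem III.3(a)

We use two families of binary linear codes obtained by concatenation [13], [14]. Both can be constructed and decoded in polynomial time, and padding makes them available at all large lengths.

- For each $\tau<1/4$, there is a family of positive rate that corrects a fraction $\tau$ of errors.
- For each $\rho>0$, there is a family of rate at least $1-\rho$ that corrects a positive fraction of errors.

Fix $\sigma\in(4\delta,1)$ and a small $\varepsilon>0$. Put $\eta=\lfloor\delta n\rfloor$ and $N=\lceil\sigma n\rceil$. Choose a code $\mathcal C_1$ of length $N$ that corrects $\eta$ errors and has dimension at least $2\rho n$, for a constant $\rho>0$. Then choose a code $\mathcal C_2$ of length $n-N$ and redundancy at most $\rho n$ that corrects $\zeta n$ errors, for a constant $\zeta>0$.

Apply Lemma V.1 with a large constant $b$ in place of $n$, and with $k_0=\lfloor(1-\varepsilon)b\rfloor$ in place of $k$. Keep the first $b$ coordinates of $g$. Each input is determined by its image and an index of $o(b)$ bits. Take $b$ so large that the index has at most $\rho b$ bits, and that the corresponding $\theta$ and $T$ satisfy $\theta+1/T\le\zeta$.

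The message consists of $\lfloor(n-N)/b\rfloor$ pieces of $k_0$ bits. The first $n-N$ outputs form a word $y(m)$, made of the images of the pieces and padded with zeros. The last $N$ outputs use $\mathcal C_1$ to encode all the indices and the $\mathcal C_2$-syndrome of $y(m)$.

At most $\eta$ of the last $N$ outputs change, so the decoder recovers the indices and the syndrome. At most $\theta n$ outputs in $y(m)$ are unstable, and changing a stable output takes more than $T$ erasures. So $y(m)$ suffers at most $\theta n+\eta/T\le\zeta n$ errors.

The decoder knows the syndrome of this error pattern. It recovers the pattern by decoding any word with that syndrome in $\mathcal C_2$. It then knows $y(m)$ and the indices, and hence $m$.

All steps take polynomial time because $b$ is constant. The rate tends to $(1-\sigma)k_0/b$, which can be made arbitrarily close to $1-4\delta$. ∎

### B. Proof of Theorem III.3(b)

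**1) Parameters.** Fix a rational $\sigma\in(4\delta,1/2)$ and a positive integer $b$ such that $\sigma b$ is an integer. Put
$$z=\frac{1+\sigma}{3(1-\sigma)}<1,\qquad \mu=\sigma+(1-\sigma)\frac{1+z}{2}=\frac23(1+\sigma),$$
$$\Lambda=\delta\log z-\sigma\log\mu.$$
This $z$ is the unique minimizer over $x>0$ of $x^{-1/4}\big(\sigma+(1-\sigma)(1+x)/2\big)$, a function that equals $1$ at $x=1$. Since $\delta<\sigma/4$, it follows that $\Lambda>0$. Also $\Lambda<\sigma$, because $\mu>1/2$. As $\sigma\downarrow4\delta$, the quantity $1-\sigma+\Lambda$ tends to the right side of (4).

Fix $\lambda\in(0,\Lambda)$ and a small $\varepsilon>0$. It suffices to construct encoders with
$$k=\lfloor(1-\sigma+\lambda-\varepsilon)n\rfloor.$$
We use only that $\eta\le\delta n+O(1)$. By padding with constant outputs, we may therefore assume that $b$ divides $n$.

**2) Labels and windows.** Take $g$ from Lemma V.1 and put $D=\lceil\lambda n\rceil$. Let $y(m)$ be the first $n$ coordinates of $g(m)$. Let the *label* $\ell(m)\in\{0,1\}^D$ be the next $D$ coordinates.

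**Lemma B.1.** There are $\gamma,\nu=o(1)$ and sets $I_1,\dots,I_{n/b}\subseteq[D]$ such that:

1. every $X\subseteq[D]$ with $|X|\le\theta n$ meets at most $\nu n$ of the sets;
2. every $X\subseteq[D]$ with $|X|\ge\gamma n$ misses at most $\nu n$ of the sets.

This is proved in Appendix C. Call two labels *near* if their distance is less than $\gamma n$, and *far* otherwise. Each label is near $2^{o(n)}$ labels, including itself.

Divide $[n]$ into $n/b$ blocks of size $b$. For each block $\beta$ and each pattern in $\{0,1\}^{I_\beta}$, choose independently a uniformly random subset of the block of size $\sigma b$. The *window* $A_\ell$ of a label $\ell$ is the union, over all blocks $\beta$, of the subset chosen for the pattern $\ell|_{I_\beta}$. Thus $|A_\ell|=\sigma n$.

**3) Keys and lists.** Put
$$\xi=\theta+b\nu+\frac1T=o(1),\qquad Q=\Big\lceil\lceil7/\varepsilon\rceil(n+1)^{\sqrt n}\Big\rceil\sum_{i\le2\xi n}\binom ni=2^{o(n)}.$$
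Let $\mathcal T$ be a finite set, to be chosen independently of $n$. A *key* is a triple
$$\kappa=(\ell,c,t)\in\{0,1\}^D\times[Q]\times\mathcal T.$$
Give each key an independent uniformly random word $v_\kappa\in\{0,1\}^n$. Let $F(m,c,t)$ be the word that equals $v_{(\ell(m),c,t)}$ on $A_{\ell(m)}$ and equals $y(m)$ elsewhere.

For a message $m$ with label $\ell$, and for $c\in[Q]$, define the *list* $\mathcal L(m,c)$. It consists of the keys $\kappa'=(\ell',c',t')$ with $(\ell',c')\ne(\ell,c)$ that satisfy both
$$d_{A_{\ell'}\setminus A_\ell}\big(y(m),v_{\kappa'}\big)\le\eta+\xi n,\tag{6}$$
$$d_{A_{\ell'}}\big(F(m,c,t),v_{\kappa'}\big)\le2\eta\quad\text{for some }t\in\mathcal T.\tag{7}$$

**Lemma B.2.** There is a constant $K$, depending only on $\delta,\sigma,\lambda$, with the following property. For every fixed $\mathcal T$, with probability tending to $1$, all lists have at most $K$ keys.

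The proof is in the next subsection. Because $K$ does not depend on $\mathcal T$, we may choose $\mathcal T$ after $K$.

Erdős [15] showed that for every $K$ there is a finite tournament in which every set of at most $K$ vertices is beaten by a common vertex. Let $\mathcal T$ be such a tournament. Fix windows and words for which all lists have at most $K$ keys.

**4) The encoder.** Join two distinct messages if they have the same label $\ell$ and their words $y(\cdot)$ differ in at most $2\xi n$ positions outside $A_\ell$. These positions and the label coordinates together number $(1-\sigma)n+D\ge k+\varepsilon n$. By property 2 of Lemma V.1, the resulting graph has maximum degree less than $Q$. As in zero-error coding with side information [16], choose a proper coloring $c(m)\in[Q]$.

Next choose $t(m)\in\mathcal T$ to beat the third component of every key in $\mathcal L(m,c(m))$. Define
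$$\kappa(m)=(\ell(m),c(m),t(m)),\qquad f(m)=F(m,c(m),t(m)).$$

**5) Few errors fall outside the window.** We claim that every $r\in B(m)$ satisfies
$$d_{[n]}(r,f(m))\le\eta,\qquad d_{[n]\setminus A_{\ell(m)}}(r,y(m))\le\xi n.\tag{8}$$
The first inequality is immediate.

For the second, call an output $j$ in block $\beta$ *exceptional* if $y_j$ is unstable at $m$, or if some label coordinate in $I_\beta$ is unstable at $m$. By Lemmas V.1 and B.1, at most $\theta n+b\nu n$ outputs are exceptional.

Let $j\notin A_{\ell(m)}$ be unexceptional, and let $x$ be within distance $T$ of $m$. The labels $\ell(x)$ and $\ell(m)$ agree on $I_\beta$, so $j\notin A_{\ell(x)}$. Hence $f_j(x)=y_j(x)=y_j(m)$. Changing such an output therefore takes more than $T$ erasures, and at most $\eta/T\le n/T$ of them change. This proves (8).

**6) Correctness.** Suppose that $r\in B(m)\cap B(m')$ with $m\ne m'$. Write $\kappa(m)=(\ell,c,t)$ and $\kappa(m')=(\ell',c',t')$.

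If $\ell=\ell'$, then (8) shows that $m$ and $m'$ are joined in the graph, so $c\ne c'$. Thus $(\ell,c)\ne(\ell',c')$ in all cases.

On $A_{\ell'}\setminus A_\ell$, the word $r$ is within distance $\xi n$ of $y(m)$ and within distance $\eta$ of $v_{\kappa(m')}$. So (6) holds. The words $f(m)$ and $f(m')$ are within distance $2\eta$, so (7) holds too.

Hence $\kappa(m')\in\mathcal L(m,c)$, and $t$ beats $t'$. By symmetry, $t'$ beats $t$. This is impossible in a tournament, so $f$ tolerates $\eta$ erasures. ∎

### C. Proof of Lemma B.2

We exclude two kinds of configurations from all lists. Throughout, $\ell=\ell(m)$.

**1) Many keys with labels near one label.** Fix $m$, $c$ and a label $\ell^*$. Fix $K_1$ distinct keys $(\ell',c',t')$, each with $\ell'$ near $\ell^*$ and $(\ell',c')\ne(\ell,c)$.

Condition on all windows and on the words $v_{(\ell,c,t)}$ for $t\in\mathcal T$. This determines every $F(m,c,t)$, while the words of the $K_1$ keys remain independent and uniform. So these keys satisfy (7) independently, each with probability at most
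$$|\mathcal T|\cdot\Pr\{\mathrm{Bin}(\sigma n,1/2)\le2\eta\}\le2^{-\alpha n}$$
for large $n$. Since $\sigma/2>2\delta$, Hoeffding's inequality lets us take $\alpha>0$ depending only on $\sigma$ and $\delta$.

There are at most $2^{2n+o(n)}$ choices of $m$, $c$, $\ell^*$ and the keys. Take $K_1=\lceil3/\alpha\rceil$. With probability tending to $1$, no list contains $K_1$ keys whose labels are all near a single label.

**2) Many keys with far labels.** Fix $m$, $c$ and keys $\kappa_1,\dots,\kappa_{K_2}$ with labels $\ell_1,\dots,\ell_{K_2}$. Suppose that $\ell,\ell_1,\dots,\ell_{K_2}$ are pairwise far. Call a block $\beta$ *good* if these labels have distinct restrictions to $I_\beta$. By Lemma B.1, all but $\binom{K_2+1}{2}\nu n=o(n)$ blocks are good.

For a good block $\beta$, let $Y_{i,\beta}$ count its positions in $A_{\ell_i}\setminus A_\ell$ where $v_{\kappa_i}$ and $y(m)$ differ. Condition on $A_\ell$. The variables $Y_{i,\beta}$ are then independent, because they depend on different random subsets and different random bits.

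Give position $j$ the weight $\mu_j=1$ if $j\in A_\ell$, and $\mu_j=(1+z)/2$ otherwise. The weights have mean $\mu$ in every block. Maclaurin's inequality says that the average product over all $s$-element subsets of a set of nonnegative numbers is at most the $s$th power of their mean. Averaging first over $v_{\kappa_i}$, we get
$$\mathbb E\,z^{Y_{i,\beta}}=\mathbb E\prod_{j\in A_{\ell_i}\cap\beta}\mu_j\le\mu^{\sigma b}.$$

If all $K_2$ keys satisfy (6), then $\sum_{i,\beta}Y_{i,\beta}\le K_2(\eta+\xi n)$. Since $z<1$, Markov's inequality bounds the probability of this event by
$$z^{-K_2(\eta+\xi n)}\,\mu^{K_2(\sigma n-o(n))}\le2^{-K_2\Lambda n+o(n)}.$$
There are at most $2^{n+K_2\lambda n+o(n)}$ choices of $m$, $c$ and the keys. Take $K_2=\lceil2/(\Lambda-\lambda)\rceil$. With probability tending to $1$, no list contains such a configuration.

**3) Combining the two cases.** Given a list $\mathcal L(m,c)$, start with $\ell$ and add labels from the list for as long as the chosen labels remain pairwise far. By case 2, at most $K_2$ labels are chosen, counting $\ell$. Every key in the list has a label near one of them. By case 1, the list has fewer than $K=K_1K_2$ keys. ∎

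## Appendix C. Supporting Results

### A. Proof of Lemma V.1

Put $W=n^{1/8}$. For each $j\in[2n]$, choose independently and uniformly a sign vector $a_j\in\{\pm1\}^k$, a shift $U_j\in[0,W)$ and a function $\varphi_j:\mathbb Z\to\{0,1\}$. With the inner product taken over the reals, define
$$q_j(m)=\left\lfloor\frac{\langle a_j,m\rangle+U_j}{W}\right\rfloor,\qquad g_j(m)=\varphi_j(q_j(m)).$$

*Property 1.* The coordinate $g_j$ can be unstable at $m$ only if $\langle a_j,m\rangle+U_j$ is within $T$ of a multiple of $W$. This has probability $2T/W=2n^{-1/16}$, independently over $j$. A union bound over messages and sets of coordinates bounds the failure probability by
$$2^n\,2^{2n}\,(2n^{-1/16})^{\theta n}=2^{-n+\theta n}\to0.$$

*Property 2.* Put $L=\lceil7/\varepsilon\rceil$, and fix $L$ messages at pairwise distance more than $\sqrt n$. For two of them, $q_j(m)=q_j(m')$ requires $|\langle a_j,m-m'\rangle|<W$. This inner product is a sum of more than $\sqrt n$ independent signs, so each of its values has probability $O(n^{-1/4})$. The event therefore has probability $O(Wn^{-1/4})=o(1)$.

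When the $L$ values of $q_j$ are distinct, the $L$ values of $g_j$ are independent uniform bits. Thus, for large $n$, they all equal a prescribed bit with probability at most $2^{-L}+o(1)\le2^{1-L}$. These events are independent over $j$.

For a fixed set $J$ and a fixed word on $J$, the probability that some such $L$-tuple maps to this word is at most
$$2^{kL+(1-L)|J|}\le2^{2n-L\varepsilon n}\le2^{-5n}.$$
There are at most $2^{4n}$ choices of $J$ and the word. So, with probability tending to $1$, every preimage is covered by fewer than $L$ balls of radius $\sqrt n$. Each ball contains at most $(n+1)^{\sqrt n}$ messages. ∎

### B. Proof of Lemma B.1

Put $s=\lceil\sqrt{\log n}\rceil$ and $\gamma=s^{-1/2}$. Form each $I_\beta$ from $s$ independent uniform samples of $[D]$.

A set of size at most $\theta n$ meets $I_\beta$ with probability at most $s\theta/\lambda$. A set of size at least $\gamma n$ misses $I_\beta$ with probability at most $e^{-\gamma s}$. Both bounds tend to $0$. Let $p$ be the larger one, and put $\nu=3/\log(1/p)=o(1)$.

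A union bound over $X$ and over sets of blocks shows that each property fails with probability at most $2^n\,2^n\,p^{\nu n}=2^{-n}$. ∎
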